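# Multichannel Sequential Detection with Arbitrarily Many Channels: Rényi Rates Determine the Relative Efficiency of Regular Non-i.i.d. Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential inference about which of $K$ independent channels carry a signal, when the data within a channel may be dependent and non-stationary. For fixed $K$, optimal sample sizes are governed by Kullback–Leibler rates. We determine what replaces these rates when $K$ is unrestricted. The channels come from a finite list of *regular* models, for which the normalized cumulant generating function of the log-likelihood ratio has a finite, differentiable, nondegenerate limit near $[-1,2]$.

In any problem with a unique correct decision, we convert every sequential procedure for one system into a procedure for another, without increasing any error probability. To first order, for small errors and large samples, the sample size is multiplied by at most the largest ratio of Rényi divergence rates over the orders in $[-1,2]$. This holds for all moments, uniformly in $K$, the prior information and the affected subset. For signal detection, the interval shrinks to $[0,2]$ under the null and to $[1,2]$ under the alternative. All three factors are exact. As consequences, a suitably weighted mixture likelihood ratio test is first-order minimax uniformly in $K$, and the optimal sample sizes are explicit for identical channels and a known number of signals.

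## I. Introduction

Radars, imaging sensors and network monitors must decide quickly whether some of their channels contain a signal. The noise in a channel is usually correlated in time, and the channels often far outnumber the observations taken from each. A designer then needs to know which features of the channel law determine the time to a decision, and how much time is lost when one sensor is replaced by another.

Fellouris and Tartakovsky [1] answered this for a fixed number $K$ of channels and an arbitrary class $\mathcal P$ of possibly affected subsets. If the normalized log-likelihood ratios converge $r$-completely, their limits determine the first $r$ moments of the optimal sample size to first order. Both a generalized and a mixture sequential likelihood ratio test (G-SLRT and M-SLRT) attain the optimum. Related non-i.i.d. results are in [2], and higher-order results for i.i.d. data are in [3], [4]. In these works the number of hypotheses is fixed.

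For growing $K$, sharp results are known for particular classes. The fixed-sample detection boundary for sparse Gaussian signals is due to Ingster [5] and Donoho and Jin [6]. It was extended to general sparse mixtures in [7], [8], and to change detection in [9], [10]. Bounds for structured classes in Gaussian noise appear in [11]. These analyses depend on the combinatorics of the class.

We instead compare two channel laws over all classes at once. Let $\Lambda_t$ be the likelihood ratio of one channel at time $t$, and set
$$R(s)=\frac1{s(s-1)}\lim_{t\to\infty}\frac1t\log E_0\Lambda_t^s .$$
Then $sR(s)$ is the Rényi divergence rate of order $s$, and $R(0)$, $R(1)$ are the two Kullback–Leibler rates. Suppose a regular model with function $\tilde R$ is replaced by one with function $R$. We prove that, for vanishing errors and growing sample sizes, the worst-case factor by which the sample size changes is exactly $\max_s\tilde R(s)/R(s)$, over the following orders.

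| Problem | Orders $s$ |
|---|---|
| Detection, fixed $K$, identical channels [1] | $1$ under the alternative, $0$ under the null |
| Detection, any $K$, under the alternative | $[1,2]$ |
| Detection, any $K$, under the null | $[0,2]$ |
| Any problem with a unique correct decision, any $K$ | $[-1,2]$ |

The closest earlier result is that of Mu, Pomatto, Strack and Tamuz [12]. For generic i.i.d. models with bounded likelihood ratios, they show that large samples from one model can simulate large samples from another if and only if the Rényi divergences of *all* orders are ordered. Exact simulation is too demanding here: no amount of binary data can simulate one Gaussian observation under both hypotheses. We therefore simulate with a *signed* kernel. It reproduces all expectations and reduces all variances exponentially, simultaneously for the $2^K$ possible subsets.

Several ingredients have precedents. Tensorization of variance contraction is due to Witsenhausen [13]. Channel-by-channel comparison, and its link with $\chi^2$-divergences, belongs to the theory of less noisy channels [14], [15]. Constructing one linear map that contracts two Hilbert norms is a theme of interpolation theory [16]. Smoothing a test to obtain a strong converse is used in [17].

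Section II states the assumptions. Section III constructs the kernel and treats general decision problems. Section IV deals with detection and the M-SLRT. Section V computes optimal sample sizes and shows that the three factors are exact. Section VI gives examples, Section VII concludes, and two longer proofs are in the Appendix.

## II. Problem Formulation

A *model* for one channel is a pair $(P_0,P_1)$ of laws of a discrete-time process, without and with a signal. Their restrictions to the first $t$ observations are mutually absolutely continuous, with likelihood ratio $\Lambda_t=dP_1/dP_0$. Put $Z_t=\log\Lambda_t$ and $\psi_t(s)=\log E_0\Lambda_t^s$.

**Definition 1.** A model is *regular* if $\psi(s)=\lim_t\psi_t(s)/t$ exists, is finite and is differentiable on an open interval containing $[-1,2]$, and $\psi(1/2)<0$.

The function $\psi$ is convex and vanishes at $0$ and $1$. By convexity, the convergence is uniform on $[-1,2]$. Define
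$$I_0=-\psi'(0),\qquad I_1=\psi'(1),\qquad R(s)=\frac{\psi(s)}{s(s-1)},\qquad R(0)=I_0,\quad R(1)=I_1 .$$
Then $R$ is positive and continuous on $[-1,2]$. Exchanging $P_0$ and $P_1$ replaces $\psi(s)$ and $R(s)$ by $\psi(1-s)$ and $R(1-s)$.

A *system* consists of $K$ independent channels. For $A\subset\{1,\dots,K\}$, let $\mathsf P^A$ be the law of the data when exactly the channels in $A$ carry a signal. We compare two systems, and mark everything that belongs to the second with a tilde.

Throughout, the pair of models of each channel is taken from a fixed finite list of pairs of regular models. We set
$$\Gamma[a,b]=\max_{\text{pairs in the list}}\ \max_{a\le s\le b}\frac{\tilde R(s)}{R(s)} .$$
A *constant* may depend on the list and on chosen parameters such as $\rho$ and $r$ below. It never depends on $K$, on the decision problem or on the error levels.

A *decision problem* is a family $\mathcal S$ of subsets, together with one correct decision $D(A)$ for each $A\in\mathcal S$. Examples are detection, counting the signals, and recovering $A$. A *procedure* $(\tau,d)$ consists of a stopping time and a terminal decision. We allow randomization and $\tau=\infty$, with $\{d=j\}\subset\{\tau<\infty\}$. We write $\|\tau\|_{r,A}=(\mathsf E^A\tau^r)^{1/r}$, computed in the system to which $\tau$ belongs.

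The *detection problem* tests $A=\emptyset$ against $A\in\mathcal P$, where $\mathcal P$ is a class of nonempty subsets. As in [1], let
$$\mathcal C_{\alpha,\beta}(\mathcal P)=\Big\{(\tau,d):\ \mathsf P^\emptyset(d=1)\le\alpha,\ \max_{A\in\mathcal P}\mathsf P^A(d=0)\le\beta\Big\}.$$
A *test function at time $t$* is a $[0,1]$-valued function of the data up to time $t$.

## III. Comparison of Two Systems

### A. Large deviations in one channel

Let $B_t(\lambda)=E_0\min(\lambda,\Lambda_t)$, and define
$$G(y)=\min_{0\le s\le1}\{(1-s)y+\psi(s)\},\qquad F(y)=\max_{1\le s\le2}\{(s-1)y-\psi(s)\}.$$
The first lemma is a form of the Gärtner–Ellis theorem [18].

**Lemma 3.1.** For a regular model, the following hold as $t\to\infty$.

(i) For $s\in[-1,2]$, under the tilted law $\Lambda_t^se^{-\psi_t(s)}dP_0$, we have $Z_t/t\to\psi'(s)$ in probability, exponentially fast.

(ii) $B_t(e^{yt})=e^{tG(y)+o(t)}$, locally uniformly in $y$.

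(iii) $P_1(Z_t>yt)\le E_1\min(1,\Lambda_te^{-yt})\le e^{-tF(y)+o(t)}$, uniformly in $y\in\mathbb R$.

(iv) $P_1(Z_t>yt)=e^{-tF(y)+o(t)}$, locally uniformly in $y<\psi'(2)$.

*Proof.* Part (i) follows from Chernoff's bound and differentiability at $s$. The upper bounds follow from $\min(\lambda,\Lambda)\le\lambda^{1-s}\Lambda^s$ for $s\in[0,1]$, and from $\min(1,z)\le z^{s-1}$ for $s\in[1,2]$.

For the lower bound in (ii), let $s$ attain $G(y)$ and put $z=\psi'(s)$. A change of measure and (i) give the exponent $\min(y,z)-sz+\psi(s)$. This equals $G(y)$, because $z=y$ if $0<s<1$, $z\ge y$ if $s=0$, and $z\le y$ if $s=1$.

For $y<I_1$, part (iv) follows from (i), since $F(y)=0$. Otherwise, tilt with an $s\in(1,2]$ such that $z=\psi'(s)>y$. This gives the exponent $-F(z)$, and we let $z\downarrow y$. Local uniformity follows from monotonicity in $y$ and continuity of the limits. ∎

By (i), a regular model satisfies the $r$-complete convergence condition of [1] for every $r$.

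The function $F$ is nondecreasing, and $F(y)\ge y-\psi(2)$, with equality for $y\ge\psi'(2)$. Hence, if $Y=\psi'(2)-\delta$ and $x=\min(y,Y)$, then
$$F(Y)-Y\le\delta-\psi(2),\qquad F(x)+y-x\le F(y)+\delta. \tag{1}$$

**Lemma 3.2.** Consider two regular models with $I_1>\tilde I_1$, and fix $y_1\in(\tilde I_1,I_1)$.

(a) If $R>\tilde R$ on $[1,2]$, then $\inf_{y\ge y_1}\{\tilde F(y)-F(y)\}>0$.

(b) If $R>\tilde R$ on $[0,1]$ and $y_0\in(-I_0,-\tilde I_0)$, then $G<\tilde G$ on $[y_0,y_1]$.

*Proof.* (a) Let $s$ attain $F(y)$. If $s>1$, then $\psi(s)>\tilde\psi(s)$, so $\tilde F(y)>F(y)$. If $s=1$, then $F(y)=0<\tilde F(y)$, because $y>\tilde I_1$. The difference is continuous, and equals $\psi(2)-\tilde\psi(2)$ for large $y$.

(b) If $\tilde G(y)$ is attained at some $s\in(0,1)$, use $\psi(s)<\tilde\psi(s)$. Otherwise $\tilde G(y)=\min(y,0)$, which exceeds $G(y)$ because $-I_0<y<I_1$. ∎

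### B. A signed kernel

We write $\nu f=\int f\,d\nu$. The next lemma is the main construction.

**Lemma 3.3.** Let two regular models satisfy $R>\tilde R$ on $[-1,2]$. There is $\gamma>0$ with the following property. For all large $t$ there is a signed measure $W$, of total mass one, on the space of $t$ observations from the second model. It is a finite-valued function of $Z_t$, and
$$E_i[Wf]=\tilde E_if,\qquad \operatorname{Var}_i(Wf)\le e^{-\gamma t}\,\widetilde{\operatorname{Var}}_i(f)$$
for $i=0,1$ and every $f\in L^2(\tilde P_i)$.

*Proof.* We suppress the subscript $t$. Fix $y_0,y_1$ as in Lemma 3.2. Choose $\delta>0$ smaller than $\psi(2)-\tilde\psi(2)$ and $\psi(-1)-\tilde\psi(-1)$, and such that
$$Y_0=\psi'(-1)+\delta<y_0,\qquad Y_1=\psi'(2)-\delta>y_1 .$$
Let $j_-,\dots,j_+$ be the integers in $[Y_0t,Y_1t]$. For each of them, put $u_j=P_0(Z>j)$, $v_j=P_1(Z>j)$ and
$$h_j=\frac{\mathbb 1\{Z>j\}-u_j}{v_j-u_j},\qquad d\nu_j=\frac{\min(e^j,\tilde\Lambda)}{\tilde B(e^j)}\,d\tilde P_0 .$$
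The estimates below show that $v_j>u_j$. We have $E_0h_j=0$ and $E_1h_j=1$, and each $\nu_j$ is a probability measure.

Complete the chain by $\nu_{j_--1}=\tilde P_0$, $\nu_{j_++1}=\tilde P_1$ and $h_{j_--1}=h_{j_-}$. Define
$$W=\tilde P_0+\sum_{j=j_--1}^{j_+}h_j\,(\nu_{j+1}-\nu_j). \tag{2}$$
This measure has mass one and $E_0W=\tilde P_0$. Under $P_1$ the expected sum telescopes, so $E_1W=\tilde P_1$.

Let $\chi_i^2(\nu)=\tilde E_i(d\nu/d\tilde P_i)^2-1$. By the Cauchy–Schwarz and Minkowski inequalities,
$$\sqrt{\operatorname{Var}_i(Wf)}\le\sqrt{\widetilde{\operatorname{Var}}_i(f)}\ \sum_j\sqrt{\operatorname{Var}_i(h_j)}\,\big[\chi_i(\nu_j)+\chi_i(\nu_{j+1})\big].$$
The sum has $O(t)$ terms. It therefore suffices to show that the products $\operatorname{Var}_i(h)\chi_i^2(\nu)$ that occur are uniformly exponentially small.

Write $\lambda=e^j=e^{yt}$. Replacing $\nu_j$ by a neighbor with index in $[j_-,j_+]$ changes the exponents below only by $o(t)$.

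*The range $y_0\le y\le y_1$.* Here $u_j\to0$ and $v_j\to1$ uniformly, and $B(\lambda)=\lambda u_j+1-v_j$. Hence
$$\operatorname{Var}_0(h_j)\le4B(\lambda)/\lambda,\qquad \operatorname{Var}_1(h_j)\le4B(\lambda).$$
Bounding the densities of $\nu_j$ by their suprema gives, for every $j\in[j_-,j_+]$,
$$\chi_0^2(\nu_j)\le\lambda/\tilde B(\lambda),\qquad \chi_1^2(\nu_j)\le1/\tilde B(\lambda)-1. \tag{3}$$
Both products are thus at most $e^{t[G(y)-\tilde G(y)]+o(t)}$, and Lemma 3.2(b) applies.

*The range $y_1\le y\le Y_1$.* Since $u_j\le v_j/\lambda$,
$$\operatorname{Var}_0(h_j)\le\frac4{\lambda v_j},\qquad \operatorname{Var}_1(h_j)\le\frac4{v_j},\qquad v_j=e^{-tF(y)+o(t)}.$$
Moreover, $1-\tilde B(\lambda)\le\tilde P_1(\tilde\Lambda>\lambda)\to0$ and $\tilde E_0\min(\lambda,\tilde\Lambda)^2\le\lambda\tilde E_1\min(1,\tilde\Lambda/\lambda)$. By (3) and Lemma 3.1(iii),
$$\chi_0^2(\nu_j)\le\lambda e^{-t\tilde F(y)+o(t)},\qquad \chi_1^2(\nu_j)\le e^{-t\tilde F(y)+o(t)}.$$
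Both products are at most $e^{t[F(y)-\tilde F(y)]+o(t)}$, and Lemma 3.2(a) applies.

*The endpoint $\tilde P_1$.* We have $\chi_1(\tilde P_1)=0$, and (1) gives
$$\operatorname{Var}_0(h_{j_+})\,\chi_0^2(\tilde P_1)\le e^{t[\delta-\psi(2)+\tilde\psi(2)]+o(t)}.$$

The range $Y_0\le y\le y_0$ and the endpoint $\tilde P_0$ follow by exchanging the two hypotheses. This replaces $Z$ by $-Z$ and $h_j$ by $1-h_j$, and reverses the chain of measures. The estimates do not depend on whether the inequality defining $h_j$ is strict. ∎

The contraction factor does not deteriorate when channels are added.

**Theorem 3.1.** Let $\rho>\Gamma[-1,2]$. There are constants $\gamma,t_0>0$ such that the following holds for all $t\ge t_0$ and all $K$. For every bounded statistic $f$ of the second system at time $t$, there is a statistic $\mathcal Tf$ of the first system at time $\lfloor\rho t\rfloor$ such that
$$\mathsf E^A[\mathcal Tf]=\tilde{\mathsf E}^Af,\qquad \operatorname{Var}^A(\mathcal Tf)\le e^{-\gamma t}\,\widetilde{\operatorname{Var}}^A(f)\qquad\text{for every }A\subset\{1,\dots,K\}.$$

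*Proof.* Observing a channel until time $\lfloor\rho t\rfloor$ multiplies $R$ by $\rho$. Lemma 3.3 thus provides a kernel $W_k$ for each channel, with common constants because the list is finite. Put
$$\mathcal Tf=(W_1\otimes\dots\otimes W_K)f .$$
This definition does not involve $A$.

Fix $A$. Between the $L^2$ spaces of channel $k$ under $\tilde{\mathsf P}^A$ and $\mathsf P^A$, the operator $W_k$ fixes constants. It maps centered functions to centered functions, with squared norm at most $e^{-\gamma t}$.

Write $f=\sum_Sf_S$ for the orthogonal Hoeffding decomposition under $\tilde{\mathsf P}^A$, where $f_S$ depends only on the channels in $S$ and is centered in each of them. Then $\sum_S\mathcal Tf_S$ is the corresponding decomposition under $\mathsf P^A$. Norms of tensor products of Hilbert space operators multiply, so
$$\mathcal Tf_\emptyset=f_\emptyset,\qquad \|\mathcal Tf_S\|^2\le e^{-\gamma t|S|}\|f_S\|^2 .$$
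Summing over nonempty $S$ completes the proof. ∎

**Corollary 3.1.** In Theorem 3.1, let $f$ be a test function, $p\ge0$ and $g>0$. The event $E=\{\mathcal Tf>p+g/2\}$ satisfies
$$\mathsf P^A(E)\le4g^{-2}e^{-\gamma t}\,\tilde{\mathsf E}^Af\quad\text{if }\tilde{\mathsf E}^Af\le p,\qquad \mathsf P^A(E^c)\le g^{-2}e^{-\gamma t}\quad\text{if }\tilde{\mathsf E}^Af\ge p+g .$$

*Proof.* Apply Chebyshev's inequality with $\widetilde{\operatorname{Var}}^A(f)\le\min(\tilde{\mathsf E}^Af,1/4)$. ∎

The two systems may coincide, in which case any $\rho>1$ is allowed. Thus a test with an advantage as small as $e^{-\gamma t/4}$ becomes reliable after an arbitrarily small proportional increase of the sample size.

### C. Transfer of sequential procedures

**Theorem 3.2.** Let $\rho>\Gamma[-1,2]$. There are constants $c,t_0>0$ such that the following holds for every $K$ and every decision problem. Let $(\tilde\tau,\tilde d)$ be a procedure for the second system whose probability of a wrong decision is at most $\eta$ for each $A\in\mathcal S$. Then there is a procedure $(\tau,d)$ for the first system such that, for all $A\in\mathcal S$,
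$$\mathsf P^A(d=j)\le\tilde{\mathsf P}^A(\tilde d=j)\qquad\text{for every }j\ne D(A), \tag{4}$$
and, for every integer $t\ge t_0$,
$$\tilde{\mathsf P}^A(\tilde\tau\le t)\ge2\eta+e^{-ct}\quad\Longrightarrow\quad\mathsf P^A(\tau>\rho t)\le e^{-ct}. \tag{5}$$
If $\eta\le1/4$, then for every $r\ge1$, with a constant $C_r$,
$$\|\tau\|_{r,A}\le\rho\,(1-2\eta)^{-1/r}\,\|\tilde\tau\|_{r,A}+C_r . \tag{6}$$

*Proof.* Let $c=\gamma/4$. Apply Corollary 3.1, with $p=\eta$ and $g=e^{-ct}$, to the conditional probability of $\{\tilde\tau\le t,\tilde d=j\}$ given the data. Call the resulting event $E_{t,j}$. At the first $t\ge t_0$ for which some $E_{t,j}$ occurs, stop at time $\lfloor\rho t\rfloor$ and choose such a $j$.

If $j\ne D(A)$, then $\mathsf P^A(E_{t,j})\le4e^{-2ct}\,\tilde{\mathsf P}^A(\tilde d=j)$. Summing over $t\ge t_0$ gives (4) when $t_0$ is large.

Under the hypothesis of (5), the event $\{\tilde\tau\le t,\tilde d=D(A)\}$ has probability at least $\eta+e^{-ct}$. Hence $\mathsf P^A(E_{t,D(A)}^c)\le e^{-2ct}$, which gives (5).

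Let $t_A$ be the first $t\ge t_0$ that satisfies this hypothesis. If there is none, then $\|\tilde\tau\|_{r,A}=\infty$. Otherwise the hypothesis holds for all $t\ge t_A$, so $\|\tau\|_{r,A}\le\rho t_A+O(1)$. If $t_A-1\ge t_0$, then also
$$\|\tilde\tau\|_{r,A}\ge t_A\big(1-2\eta-e^{-c(t_A-1)}\big)_+^{1/r}\ge t_A(1-2\eta)^{1/r}-O(1).$$
These bounds imply (6). ∎

**Remark 3.1.** Inequality (4) holds for each wrong decision separately. It therefore preserves any system of upper bounds on error probabilities, such as the two familywise error constraints in sequential multiple testing.

## IV. The Mixture Sequential Likelihood Ratio Test

For detection, fewer orders are needed, and the transferred procedure can be taken to be an M-SLRT.

### A. Definition and error control

For a probability vector $\pi$ on $\mathcal P$, let
$$\mathsf P^\pi=\sum_A\pi_A\mathsf P^A,\qquad \Lambda_t^\pi=\sum_A\pi_A\prod_{k\in A}\Lambda_t^k .$$
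We use the M-SLRT
$$\bar\tau=\inf\{t:\Lambda_t^\pi\notin(\beta/3,\,1/\alpha)\}, \tag{7}$$
which declares a signal if it exits through the upper boundary. Unlike the thresholds in [1], these do not depend on $|\mathcal P|$.

We need the Knaster–Kuratowski–Mazurkiewicz theorem [19]: closed subsets $C_A$ of the simplex have a common point if every $\pi$ lies in some $C_A$ with $\pi_A>0$. Applied to $C_A=\{f_A\le\theta\}$, it gives the following.

**Lemma 4.1.** Let the functions $f_A$ be lower semicontinuous on the simplex, with $\sum_A\pi_Af_A(\pi)\le\theta$ for all $\pi$. Then some $\pi$ satisfies $f_A(\pi)\le\theta$ for all $A$.

**Lemma 4.2.** There is a vector $\pi^0$ such that the test (7) belongs to $\mathcal C_{\alpha,\beta}(\mathcal P)$ whenever $\pi\ge\pi^0/2$.

*Proof.* The likelihood ratio identity at a first passage time gives, for every $\pi$,
$$\mathsf P^\emptyset(\Lambda_t^\pi\ge1/\alpha\text{ for some }t)\le\alpha,\qquad \mathsf P^\pi(\Lambda_t^\pi<\beta\text{ for some }t)\le\beta .$$
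The functions $f_A(\pi)=\mathsf P^A(\Lambda_t^\pi<\beta\text{ for some }t)$ are lower semicontinuous by Fatou's lemma. Lemma 4.1 gives $\pi^0$ with $f_A(\pi^0)\le\beta$ for all $A$. If $\pi\ge\pi^0/2$, then $\Lambda_t^\pi\le\beta/3$ implies $\Lambda_t^{\pi^0}<\beta$. ∎

### B. Transfer of detection procedures

The next lemma is proved in Appendix A.

**Lemma 4.3.** In each of the following cases there is a constant $\theta>0$ such that the assertion holds for all $t$ larger than a constant, and all $K$, $\mathcal P$ and $p>0$. Here $\tilde\phi$ is a test function of the second system at time $t$, and $\phi$ is one of the first system at time $\lfloor\rho t\rfloor$.

(a) Let $\rho>\Gamma[1,2]$. If $\tilde{\mathsf E}^\emptyset\tilde\phi\le p$ and $\min_{\mathcal P}\tilde{\mathsf E}^A\tilde\phi\ge1/2$, then some $\phi$ has $\mathsf E^\emptyset\phi\le p/\theta$ and $\min_{\mathcal P}\mathsf E^A\phi\ge\theta$.

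(b) Let $\rho>\Gamma[0,2]$. If $\max_{\mathcal P}\tilde{\mathsf E}^A\tilde\phi\le p$ and $\tilde{\mathsf E}^\emptyset\tilde\phi\ge1/2$, then some $\phi$ has $\max_{\mathcal P}\mathsf E^A\phi\le p/\theta$ and $\mathsf E^\emptyset\phi\ge\theta$.

**Theorem 4.1.** Let $\rho_1>\Gamma[1,2]$ and $\rho_0>\Gamma[0,2]$. Write $\rho_A=\rho_1$ for $A\in\mathcal P$, and $\rho_\emptyset=\rho_0$. There are constants $c,t_0>0$ such that the following holds for all $K,\mathcal P,\alpha,\beta$.

For every test $(\tilde\tau,\tilde d)\in\tilde{\mathcal C}_{\alpha,\beta}(\mathcal P)$, there are weights for which the M-SLRT (7) of the first system belongs to $\mathcal C_{\alpha,\beta}(\mathcal P)$ and satisfies
$$\tilde{\mathsf P}^A(\tilde\tau\le t)\ge\alpha+\beta+e^{-ct}\quad\Longrightarrow\quad\mathsf P^A(\bar\tau>\rho_At)\le e^{-ct} \tag{8}$$
for all $A\in\mathcal P\cup\{\emptyset\}$ and all integers $t\ge t_0$. If $\alpha+\beta\le1/2$, then for every $r\ge1$, with a constant $C_r$,
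$$\|\bar\tau\|_{r,A}\le\rho_A(1-\alpha-\beta)^{-1/r}\|\tilde\tau\|_{r,A}+C_r . \tag{9}$$

*Proof.* Let $\mathcal Q_t$ be the set of $A\in\mathcal P$ that satisfy the hypothesis of (8). The event $\{\tilde\tau\le t,\tilde d=1\}$ has probability at most $\alpha$ under the null, and at least $\alpha+e^{-ct}$ on $\mathcal Q_t$. Choose $\varepsilon>0$ and $\rho>\Gamma[1,2]$ with $(1+\varepsilon)^2\rho\le\rho_1$. For large $t$, we proceed in three steps.

1. Apply Corollary 3.1 to two copies of the second system, with ratio $1+\varepsilon$ and $c\le\gamma/4$. The resulting event has null probability at most $\alpha e^{-\gamma t/4}$, and probability at least $1/2$ on $\mathcal Q_t$.
2. Apply Lemma 4.3(a). This gives a test function of the first system with null expectation at most $\min(\alpha,\theta/2)$, and expectation at least $\theta$ on $\mathcal Q_t$.
3. Apply Corollary 3.1 to two copies of the first system, with ratio $1+\varepsilon$ and $p=g=\theta/2$.

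We obtain an event $E_t$, determined by time $\lfloor\rho_1t\rfloor$, such that
$$\mathsf P^\emptyset(E_t)\le\alpha e^{-\gamma't},\qquad \mathsf P^A(E_t^c)\le e^{-\gamma't}\quad(A\in\mathcal Q_t). \tag{10}$$
The constant $\gamma'>0$ does not depend on $c$.

Suppose the hypothesis of (8) holds for $A=\emptyset$. The same steps, applied to $\{\tilde\tau\le t,\tilde d=0\}$ with Lemma 4.3(b), give an event $E_t'$ determined by time $\lfloor\rho_0t\rfloor$. After decreasing $\gamma'$ if necessary,
$$\mathsf P^A(E_t')\le\beta e^{-\gamma't}\quad(A\in\mathcal P),\qquad \mathsf P^\emptyset(E_t')\ge1-e^{-\gamma't}. \tag{11}$$

We now choose the weights. Put $w_t=1/(2t(t+1))$, so that $\sum_{t\ge1}w_t=1/2$. By (10), every $\pi$ supported on $\mathcal Q_t$ satisfies
$$\mathsf P^\pi\Big(\Lambda^\pi_{\lfloor\rho_1t\rfloor}<\frac1{\alpha w_t}\Big)\le\mathsf P^\pi(E_t^c)+\frac{\mathsf P^\emptyset(E_t)}{\alpha w_t}\le(1+w_t^{-1})e^{-\gamma't}.$$
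By Lemma 4.1, some $\pi^t$ satisfies this bound under each $\mathsf P^A$, $A\in\mathcal Q_t$. If $t<t_0$ or $\mathcal Q_t$ is empty, let $\pi^t$ be uniform on $\mathcal P$. Define
$$\pi=\tfrac12\pi^0+\sum_{t\ge1}w_t\pi^t .$$

Lemma 4.2 gives the error control. Since $\Lambda^\pi\ge w_t\Lambda^{\pi^t}$, we have $\mathsf P^A(\bar\tau>\rho_1t)\le(1+w_t^{-1})e^{-\gamma't}$ for $A\in\mathcal Q_t$. When (11) holds,
$$\mathsf P^\emptyset(\bar\tau>\rho_0t)\le\mathsf P^\emptyset\big(\Lambda^\pi_{\lfloor\rho_0t\rfloor}>\beta/3\big)\le e^{-\gamma't}+\frac3\beta\,\mathsf P^\pi(E_t')\le4e^{-\gamma't}.$$
Taking $c\le\gamma'/2$ and $t_0$ large proves (8). Inequality (9) follows in the same way as (6). ∎

### C. Asymptotic optimality, uniformly in the number of channels

Consider one system, and define two fixed sample sizes:

- $n_1$ is the first time at which some test function has $\mathsf E^\emptyset\phi\le\alpha$ and $\min_{\mathcal P}\mathsf E^A\phi\ge1/2$.
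- $n_0$ is the first time at which some test function has $\max_{\mathcal P}\mathsf E^A\phi\le\beta$ and $\mathsf E^\emptyset\phi\ge1/2$.

**Theorem 4.2.** Let $\alpha,\beta\to0$, while $K$ and $\mathcal P$ vary arbitrarily. There are weights such that the test (7) belongs to $\mathcal C_{\alpha,\beta}(\mathcal P)$ and, for every $r\ge1$,
$$\max_{A\in\mathcal P}\mathsf E^A\bar\tau^r\sim n_1^r\sim\inf_{\mathcal C_{\alpha,\beta}(\mathcal P)}\max_{A\in\mathcal P}\mathsf E^A\tau^r\qquad\text{if }n_1\to\infty,$$
$$\mathsf E^\emptyset\bar\tau^r\sim n_0^r\sim\inf_{\mathcal C_{\alpha,\beta}(\mathcal P)}\mathsf E^\emptyset\tau^r\qquad\text{if }n_0\to\infty .$$
Uniform weights suffice if the channels are identical and $\mathcal P$ is an orbit of a group of permutations of the channels.

*Proof.* Fix $\varepsilon>0$ and a test in $\mathcal C_{\alpha,\beta}(\mathcal P)$. Let $t$ be the largest integer with $(1+\varepsilon)t<n_1$. If $\mathsf P^A(\tau\le t)\ge\alpha+\beta+e^{-ct}$ for all $A\in\mathcal P$, then Step 1 above gives $n_1\le(1+\varepsilon)t$, which is false. Hence $\mathsf P^A(\tau>t)\ge1-o(1)$ for some $A$. This proves the first lower bound, and the second is proved in the same way.

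For the upper bounds, use the test functions that define $n_1$ and $n_0$. Reject the null at time $n_1$ if the first one fires, and accept it at time $n_0$ if the second one does, whichever happens first. Otherwise never stop.

This test is in $\mathcal C_{\alpha,\beta}(\mathcal P)$. With probability at least $1/2$, it stops by time $n_1$ under each alternative, and by time $n_0$ under the null. Apply (8) to two copies of the system with $\rho_0=\rho_1=1+\varepsilon$, and let $\varepsilon\to0$ slowly.

In the symmetric case, $\mathcal Q_t=\mathcal P$ for $t\ge n_1$. The probabilities to which Lemma 4.1 was applied then do not depend on $A$ when $\pi$ is uniform, so uniform weights can be used throughout. ∎

## V. Optimal Sample Sizes and Exact Relative Efficiency

In this section all channels of a system follow the same regular model.

### A. A known number of signals

Let $\mathcal P_m$ be the class of subsets of size $m$. For uniform weights, $\Lambda^\pi_t$ is a normalized elementary symmetric polynomial, which can be computed in $O(Km)$ operations.

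With $\kappa=\log(K/m)$, define
$$T_1(L)=\sup_{1<s\le2}\frac{(s-1)(\kappa+L/m)-\log^+(m/L)}{\psi(s)},$$
$$T_0(L)=\begin{cases}T_1(L),&L\le m,\\[1ex] \displaystyle\inf_{0<s<1}\frac{(1-s)\kappa+sL/m}{|\psi(s)|},&L>m.\end{cases}$$

**Theorem 5.1.** Let $\mathcal P=\mathcal P_m$ and $\alpha,\beta\to0$, while $K$ and $m$ vary arbitrarily. Then
$$n_1\sim T_1(|\log\alpha|),\qquad n_0\sim T_0(|\log\beta|),$$
where each relation holds whenever its right-hand side tends to infinity.

The proof is in Appendix B.

**Remark 5.1.** For fixed $K$ we recover $|\log\alpha|/(mI_1)$ and $|\log\beta|/(mI_0)$, as in [1]. For Gaussian channels with $m=K^{1-\zeta}$, $1/2<\zeta<1$, and $L=K^{o(1)}$, we recover the boundary of [5], [6]. In that regime, the formula for other laws is a counterpart of the boundaries in [7], [8].

**Remark 5.2.** The G-SLRT with the thresholds of [1] is not uniformly optimal. Take $m=\lfloor\sqrt K\rfloor$ and $\alpha=\beta=1/K$, so that $T_1\sim\log\log K/\psi(2)$.

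That test rejects when $\max_{A'\in\mathcal P}\prod_{k\in A'}\Lambda_t^k\ge|\mathcal P|/\alpha$. By Markov's inequality with a fixed exponent $s$ slightly above $1$, the $\mathsf P^A$-probability of this event is at most $|\mathcal P|^{1-s}e^{Cmt}$. Since $|\mathcal P|\ge e^{m\kappa}$, its expected sample size under $\mathsf P^A$ is at least of order $\log K$.

### B. Sharpness of the three factors

Write $N_1=\inf\max_{A\in\mathcal P}\mathsf E^A\tau$ and $N_0=\inf\mathsf E^\emptyset\tau$, with both infima over $\mathcal C_{\alpha,\beta}(\mathcal P)$.

**Theorem 5.2.** For any two regular models,
$$\sup\,\limsup\frac{N_1}{\tilde N_1}=\Gamma[1,2],\qquad \sup\,\limsup\frac{N_0}{\tilde N_0}=\Gamma[0,2].$$
The suprema are over all sequences $(K,\mathcal P,\alpha,\beta)$ along which $\alpha,\beta\to0$ and the denominator tends to infinity. Moreover, (4) and (6) cannot hold for all decision problems if $\rho<\Gamma[-1,2]$.

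*Proof.* The upper bounds follow from (9). For the lower bounds, we apply Theorems 4.2 and 5.1 with $\alpha=\beta=e^{-L}$ and a parameter $n\to\infty$.

Let $s_*\in(1,2]$. Write the tangent to $\tilde\psi$ at $s_*$ as $(s-1)a-b$, where $a>0$ and $b\ge0$ by convexity. Take
$$L=n,\qquad m=\lceil ne^{bn}\rceil,\qquad K=\lceil me^{an}\rceil .$$
The tangent lies below $\tilde\psi$, so $\tilde T_1=n+O(1)$. Evaluating at $s_*$ gives $T_1\ge n\tilde\psi(s_*)/\psi(s_*)-O(1)$. Since $L\le m$, both ratios are asymptotically at least $\tilde R(s_*)/R(s_*)$.

Let $s_*\in(0,1)$. Write the tangent to the concave function $-\psi$ at $s_*$ as $(1-s)a+sb$, where $a,b\ge0$. Take
$$m=1,\qquad K=\lceil e^{an}\rceil,\qquad L=bn+\sqrt n .$$
Then $T_0\ge n$, while $\tilde T_0\le n\psi(s_*)/\tilde\psi(s_*)+o(n)$ and $\tilde T_0\ge L/\tilde I_0\to\infty$. Hence $N_0/\tilde N_0$ is asymptotically at least $\tilde R(s_*)/R(s_*)$.

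Continuity covers $s_*=0$ and $s_*=1$. For $s_*\in[-1,0)$, test the hypothesis that all channels are affected against the hypothesis that exactly $m$ are not. This is a detection problem with $P_0$ and $P_1$ exchanged, so the first construction applies at $1-s_*$.

In each of these problems, (4) and (6) would bound the limiting ratio by $\rho$. This proves the last assertion. ∎

In particular, two regular models have asymptotically equal values of $N_0$ and $N_1$ along all such sequences if and only if $R=\tilde R$ on $[0,2]$.

## VI. Examples

The first three examples are the models considered in [1].

### A. Signals in Gaussian state-space noise

Here $Z_t$ is $\mathcal N(-V_t/2,V_t)$ under $P_0$. If $V_t/t\to2I\in(0,\infty)$, the model is regular and $R\equiv I$, as for white noise.

By Theorem 3.2, every regular model is bracketed, to first order, by two white Gaussian models, with $I=\min_{[-1,2]}R$ and $I=\max_{[-1,2]}R$. Thus Gaussian bounds on large sample sizes, for any structured class, carry over to every regular model within these explicit factors.

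### B. A first-order autoregression

Let $X_t=a_iX_{t-1}+\xi_t$ under $P_i$, with $X_0=0$, standard normal innovations, and distinct $a_0,a_1\in(-1,1)$. Assume that
$$\frac12<\frac{(1\pm a_1)^2}{(1\pm a_0)^2}<2\qquad\text{for both signs}.$$
Put $p=1+(1-s)a_0^2+sa_1^2$ and $q=(1-s)a_0+sa_1$. The assumption gives $p>2|q|$ near $[-1,2]$.

The moment $E_0\Lambda_t^s$ is a Gaussian integral with a tridiagonal matrix. Its pivots, starting from the last row, are $x_1=1$ and $x_{n+1}=p-q^2/x_n$. The polynomial $x^2-px+q^2$ vanishes at $x=1$ only for $s\in\{0,1\}$, and there $1$ is its larger root. By continuity the smaller root stays below $1$, so the pivots are positive and converge to the larger root. Hence the model is regular, with
$$\psi(s)=-\frac12\log\frac{p+\sqrt{p^2-4q^2}}2 .$$

### C. Invariant $t$-tests

Let the observations be i.i.d. $\mathcal N(iQ\sigma,\sigma^2)$ under $P_i$, with $Q>0$ known and $\sigma$ unknown, and reduce the data by scale invariance. Let $U_t$ be the sample mean divided by the root mean square. Put
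$$g(z)=\tfrac12+\max_{u>0}\{zu-u^2/2+\log u\}.$$
Laplace's method gives $Z_t/t=g(QU_t)-Q^2/2+o(1)$ uniformly. Under $P_0$, the density of $U_t$ is proportional to $(1-x^2)^{(t-3)/2}$. Therefore
$$\psi(s)=\max_{|x|<1}\Big\{s\big[g(Qx)-Q^2/2\big]+\tfrac12\log(1-x^2)\Big\}.$$

A maximizer solves $sQg'(Qx)=x/(1-x^2)$, where $g'(z)=(z+\sqrt{z^2+4})/2$. The solution has the sign of $s$. It is unique, because $g'(Qx)/x$ and $g'(-Qx)$ decrease for $x>0$. Hence $\psi$ is differentiable, with $\psi'(0)=-Q^2/2<0$, and the model is regular for every $Q$.

### D. Hard limiting

Let the second model be i.i.d. $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, with $\mu>0$. Let the first record only whether each observation exceeds $\mu/2$. With $\ell=\log[\Phi(\mu/2)/\Phi(-\mu/2)]$, where $\Phi$ is the standard normal distribution function,
$$\tilde R\equiv\mu^2/2,\qquad \psi(s)=\log\frac{\cosh((s-1/2)\ell)}{\cosh(\ell/2)} .$$
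Since $\log\cosh\sqrt u$ is concave in $u$, the function $R$ decreases in $|s-1/2|$. All three factors therefore equal
$$\frac{\mu^2}{\log(2\cosh\ell-1)} .$$
This tends to the classical value $\pi/2$ as $\mu\to0$. For $\mu=1$ it is about $1.91$, whereas the Kullback–Leibler ratio is about $1.62$. No Markov kernel could give such a comparison, because a finite binary sample has a bounded likelihood ratio.

## VII. Conclusion and Remarks

For regular non-i.i.d. models, Rényi rates on a bounded interval of orders play the role that Kullback–Leibler rates play for a fixed number of channels. They give the exact worst-case cost of changing the channel law, over all numbers of channels and all forms of prior information.

The results have the following limits.

- Regularity is stronger than $r$-complete convergence. It requires both $\chi^2$-divergences to grow at most exponentially, which excludes some autoregressions, including the one simulated in [1].
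- The bounds contain additive constants, so they are informative only for large sample sizes.
- For a class without symmetry, the mixture weights come from a fixed-point theorem, and we give no efficient way to compute them.
- Dependent channels, and problems with several acceptable decisions, are not covered.

## Appendix

### A. Proof of Lemma 4.3

We absorb $\rho$ into the time scale. Thus $R>\tilde R$ on $[1,2]$ in case (a), and on $[0,2]$ in case (b).

Let $\varphi(z)=-z^s$ in case (a), with $s<1$ close to $1$. Let $\varphi(z)=z^s$ in case (b), with $s=-\sigma<0$ close to $0$.

*Step 1: one channel.* We claim that, for large $t$,
$$E_0\varphi(x+\Lambda)\ge\tilde E_0\varphi(x+\tilde\Lambda)\qquad\text{for all }x>0. \tag{12}$$

Put $H(\lambda)=E_0[\lambda\Lambda/(\lambda+\Lambda)]$. Then
$$B(\lambda)/2\le H(\lambda)\le B(\lambda),\qquad 1-H(\lambda)=E_1\frac{\Lambda}{\lambda+\Lambda},\qquad E_0\frac1{\lambda+\Lambda}=\frac1\lambda-\frac{H(\lambda)}{\lambda^2}.$$
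For $0<s<1$, the power $z^s$ is a positive multiple of $\int_0^\infty v^s[v^{-1}-(v+z)^{-1}]\,dv$. For $-1<s<0$, it is a positive multiple of $\int_0^\infty v^s(v+z)^{-1}dv$. Hence (12) is equivalent to
$$\int_x^\infty(\lambda-x)^s\,\frac{\tilde H(\lambda)-H(\lambda)}{\lambda^2}\,d\lambda\ge0. \tag{13}$$

Let $\lambda_1=e^{y_1t}$ and, in case (b), $\lambda_0=e^{y_0t}$, with $y_0,y_1$ as in Lemma 3.2. For $\lambda=e^{yt}\ge\lambda_1$, put $z=\min(y,\psi'(2)-\delta)$. Lemma 3.1 and (1) give, uniformly in $y$,
$$1-H(\lambda)\ge\tfrac12e^{-(y-z)t}P_1(Z>zt)\ge e^{-t[F(y)+\delta]+o(t)},\qquad 1-\tilde H(\lambda)\le e^{-t\tilde F(y)+o(t)}.$$
For small $\delta$, Lemma 3.2(a) shows that $H\le\tilde H$ on $[\lambda_1,\infty)$. In case (b), Lemmas 3.1(ii) and 3.2(b) extend this to $[\lambda_0,\infty)$.

In case (a), it remains to consider $x<\lambda_1$. On $[2\lambda_1,3\lambda_1]$ we have $\tilde H\to1$ and $H\to0$, so this interval contributes at least $\lambda_1^{s-1}/12$ to (13). Since $H(\lambda)\le\lambda^{2-2s}E_0\Lambda^{2s-1}$, the negative contribution of $(x,\lambda_1)$ is at most
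$$\lambda_1^{1-s}E_0\Lambda^{2s-1}/(1-s).$$
The ratio of this bound to the positive contribution has exponential rate $(2-2s)y_1+\psi(2s-1)$. The rate is negative for $s$ near $1$, because $y_1<I_1$.

In case (b), it remains to consider $x<\lambda_0$. On $[\lambda_0,2\lambda_0]$ we have $\tilde H/\lambda\to1$ and $H/\lambda\to0$, so this interval contributes at least $\lambda_0^{-\sigma}/6$. For $\sigma\le1/2$,
$$\frac{H(\lambda)-\tilde H(\lambda)}\lambda\le\tilde E_0\frac\lambda{\lambda+\tilde\Lambda}\le\lambda^{2\sigma}\tilde E_0\tilde\Lambda^{-2\sigma}.$$
Using $\lambda^{2\sigma-1}\le(\lambda-x)^{2\sigma-1}$, the negative contribution of $(x,\lambda_0)$ is at most $\lambda_0^\sigma\tilde E_0\tilde\Lambda^{-2\sigma}/\sigma$. The ratio now has rate $2\sigma y_0+\tilde\psi(-2\sigma)$. This is negative for small $\sigma$, because $y_0<-\tilde I_0$.

This proves (12). Since the list is finite, one value of $s$ serves for all channels.

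*Step 2: all channels.* Fix $\pi$ and $x>0$. Given the other channels, $x+\Lambda^\pi=a+b\Lambda^k$ with $a>0$ and $b\ge0$. By independence and the homogeneity of $\varphi$, we can use (12) to replace the channels one at a time. Thus
$$\mathsf E^\emptyset\varphi(x+\Lambda^\pi)\ge\tilde{\mathsf E}^\emptyset\varphi(x+\tilde\Lambda^\pi). \tag{14}$$

*Step 3: test functions.* In case (a), take $x=1/(4p)$. The assumptions on $\tilde\phi$ give $\tilde{\mathsf P}^\pi(\tilde\Lambda^\pi>x)\ge1/4$.

The function $1+sz-(1+z)^s$ lies between two positive multiples of $z\min(1,z)$ for $z\ge0$. Both likelihood ratios have null mean one. Hence (14) implies $\mathsf E^\pi\min(1,\Lambda^\pi/x)\ge2c_0$ for a constant $c_0>0$. The event $\{\Lambda^\pi>c_0x\}$ therefore has $\mathsf P^\pi$-probability at least $c_0$, and null probability at most $4p/c_0$.

In case (b), take $x=4p$, so that $\tilde{\mathsf P}^\emptyset(\tilde\Lambda^\pi\le x)\ge1/4$. By (14), $\mathsf E^\emptyset(1+\Lambda^\pi/x)^{-\sigma}\ge1/8$. With $C=16^{1/\sigma}$, the event $\{\Lambda^\pi\le Cx\}$ has null probability at least $1/16$, and $\mathsf P^\pi$-probability at most $4Cp$.

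These events depend on $\pi$. In each case, however, the vectors $(\mathsf E^A\phi)_{A\in\mathcal P}$ of test functions that obey the null constraint form a bounded convex set. By the finite-dimensional minimax theorem, one such test function satisfies the other bound for all $A$, up to a factor $2$. ∎

### B. Proof of Theorem 5.1

Let $L\to\infty$ stand for $|\log\alpha|$ or $|\log\beta|$, and let $T\to\infty$ be the claimed value. Put $w=\kappa+L/m$ and $b=\log^+(m/L)$. We pass to subsequences freely, and $c$ denotes positive numbers that may change from line to line.

We start with two observations.

First, the ratio that defines $T_1$ equals $[w-b/(s-1)]/[sR(s)]$, and $sR(s)\downarrow I_1$ as $s\downarrow1$. Restricting the supremum to $s\ge1+\delta$ therefore changes it by a factor that tends to $1$ as $\delta\to0$. Also, $T_1\le w/I_1$, with equality if $b=0$.

Second, the function
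$$f(k,l)=\inf_{0<s<1}\frac{(1-s)k+sl}{|\psi(s)|}$$
is continuous on $[0,\infty)^2$. Indeed, it is upper semicontinuous as an infimum of linear functions, and lower semicontinuous because it is monotone and homogeneous. It satisfies $f(k,l)\ge k/I_1+l/I_0$, with equality if $kl=0$. When $T=T_0$ and $L>m$, we may thus assume that
$$\kappa/T\to k,\qquad L/(mT)\to l,\qquad f(k,l)=1. \tag{15}$$

**Upper bounds.** Let $t=\lceil(1+\varepsilon)T\rceil$. Let $V$ count the channels whose log-likelihood ratio at time $t$ exceeds a threshold. Denote by $u$ and $v$ the probabilities of exceeding it under $P_0$ and $P_1$.

*Case 1: $T=T_1$ and $\lim w/t<I_1$.* Choose $x<I_1$ and $\delta\in(0,1/2)$ with $(1-\delta)x>\lim w/t$, and use the threshold $xt$. Then $u\le e^{-xt}$ and $1-v\le e^{-ct}$. Binomial tail bounds give
$$\mathsf P^\emptyset(V\ge(1-\delta)m)\le e^{-(1-\delta)m(xt-\kappa-2)}\le e^{-L},$$
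$$\mathsf P^A(V<(1-\delta)m)\le2^me^{-c\delta mt}\le e^{-m}.$$

*Case 2: $T=T_1$ and $\lim w/t\in[I_1,\infty]$.* The definition of $T$ gives $b\ge TF(w/T)\ge cT$ and $w\le b+T\psi(2)$.

For $s\ge1+\delta$, we have $(s-1)w-t\psi(s)\le b-\varepsilon T\psi(1+\delta)$. For $s<1+\delta$, the same expression is at most $\delta w\le b/2$, if $\delta$ is small. Hence $y=w/t$ satisfies $tF(y)\le b-cT$.

Use the threshold $xt$, where $x=\min(y,\psi'(2)-\delta')$ and $\delta'$ is small. Then $u\le ve^{-xt}$. By Lemma 3.1(iv), (1) and $m=Le^b$,
$$\frac{(mv)^2}{Ku+mv}\ge\tfrac12mv\,e^{-(y-x)t}\ge Le^{cT}.$$
The means of $V$ under $\mathsf P^\emptyset$ and $\mathsf P^A$ differ by at least $mv/2$, and both variances are at most $Ku+mv$. By Bernstein's inequality, comparing $V$ with the midpoint makes both error probabilities at most $e^{-L}$.

Cases 1 and 2 give $n_1\le t$. They also give $n_0\le t$ when $L\le m$.

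*Case 3: $T=T_0$ and $L>m$.* By (15), some $s\in(0,1)$ satisfies $(1-s)k+sl<(1+\varepsilon)|\psi(s)|$. With the threshold $\kappa-L/m$, Chernoff's bound gives
$$u\le e^{-\kappa-cT},\qquad 1-v\le e^{-L/m-cT}.$$
Thus $\mathsf P^\emptyset(V>\delta m)\le Ku/(\delta m)\to0$. Since $L/m=O(T)$, for small $\delta$ we also have
$$\mathsf P^A(V\le\delta m)\le2^m(1-v)^{(1-\delta)m}\le e^{-L}.$$
Hence $n_0\le t$.

**Lower bounds.** Suppose that $n_i\le(1-2\varepsilon)T$, and let $t=\lfloor(1-\varepsilon)T\rfloor$. By Corollary 3.1, a test function as in the definition of $n_i$ exists at time $t$, with $1/2$ replaced by $1-o(1)$. By data processing, every $\pi$ on $\mathcal P_m$ then satisfies, at time $t$,
$$\mathrm{KL}(\mathsf P^\pi\|\mathsf P^\emptyset)\ge(1-o(1))L\quad(i=1),\qquad \mathrm{KL}(\mathsf P^\emptyset\|\mathsf P^\pi)\ge(1-o(1))L\quad(i=0). \tag{16}$$

The *block prior* takes $m$ disjoint groups of $n\le K/m$ channels, and independently places one signal uniformly in each. Its likelihood ratio is a product of $m$ copies of $\bar\Lambda$, the average of $n$ local likelihood ratios.

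*The bound on $n_1$.* Take $n=\lfloor K/m\rfloor$. Jensen's inequality, applied first to the unaffected channels, gives
$$\mathrm{KL}(\mathsf P^\pi\|\mathsf P^\emptyset)\le mE_1\log(1+\Lambda_t/n)\le\frac m{s-1}\log\big(1+n^{1-s}e^{\psi_t(s)}\big),\qquad 1<s\le2 .$$
Combine this with (16), the bound $L/m=O(T)$, and $\log(e^z-1)\ge z-\log^+(1/z)-1$. We obtain
$$t\psi(s)\ge(s-1)w-b-o(T),$$
uniformly in $s\in[1+\delta,2]$. For small $\delta$, this contradicts $t\le(1-\varepsilon)T$.

*The bound on $n_0$ when $L\le m$, or when $l=0$ in (15).* By symmetry and the Neyman–Pearson lemma, the test function may be taken to be a nonincreasing function of the uniform mixture likelihood ratio. Since $\Lambda_t$ is stochastically larger under $P_1$ than under $P_0$, its expectation is at most $e^{-L}$ whenever $|A|\ge m$.

Let $M=\max(m,L)$, and let each channel be affected independently with probability $p=8M/K$. In both cases $p\to0$, and $|A|<m$ has probability at most $e^{-M}$. For this prior, data processing gives $\mathrm{KL}(\mathsf P^\emptyset\|\mathsf P^\pi)\ge L/4$.

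For $z\ge-1/2$ and $1\le s\le2$, we have $z-\log(1+z)\le|z|^s$. Taking $z=p(\Lambda_t-1)$ gives
$$L/4\le Kp^sE_0|\Lambda_t-1|^s\le128\,M(K/M)^{1-s}e^{\psi_t(s)}.$$
If $L\le m$, this yields the same contradiction as for $n_1$. If $l=0$, it yields $t\psi(s)\ge(s-1)\kappa-o(T)$. For $s$ near $1$ this is impossible, since $T\sim\kappa/I_1$.

*The bound on $n_0$ when $l>0$ in (15).* The function $J(s)=s\psi'(s)-\psi(s)$ is continuous and nondecreasing on $[0,1]$, with $J(0)=0$ and $J(1)=I_1$. Let $s$ be the smallest solution of
$$J(s)=\min\{k/(1-\varepsilon),\,I_1\}.$$
Use the block prior with $n=\min(\lfloor K/m\rfloor,\lceil e^{tI_1}\rceil)$, so that $t^{-1}\log n\to J(s)$.

For $0\le s'<s$ and $\delta>0$, Lemma 3.1(i) gives $P_0(Z_t>t\psi'(s')-\delta t)\ge e^{-tJ(s')+o(t)}$, and $J(s')<J(s)$. Hence the largest log-likelihood ratio in a group is at least $t\psi'(s)-o(t)$, in null probability. For $s=0$ this follows directly from Lemma 3.1(i).

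Since $\mathsf E^\emptyset\bar\Lambda^{-1}\le e^{\psi_t(-1)}$, the variables $(-\log\bar\Lambda)^+/t$ are uniformly integrable. Therefore
$$\mathrm{KL}(\mathsf P^\emptyset\|\mathsf P^\pi)\le mt\,[J(s)-\psi'(s)+o(1)].$$

It remains to check that $J(s)-\psi'(s)\le l$.

- If $s=0$, then $k=0$, and both sides equal $I_0$.
- If $J(s)=I_1$, then $\psi'$ is constant on $[s,1]$, and the left side is zero.
- Otherwise $0<s<1$ and $J(s)\ge k$, and the claim follows from
$$(1-s)J(s)+s[J(s)-\psi'(s)]=|\psi(s)|\le(1-s)k+sl .$$

Thus $\mathrm{KL}(\mathsf P^\emptyset\|\mathsf P^\pi)\le(1-\varepsilon+o(1))L$, which contradicts (16). ∎
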